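# Decentralized Online Learning for Fair Spectrum Access Without a Common Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the decentralized multi-armed bandit model of opportunistic spectrum access, $M$ users share $N$ channels, exchange no messages, and observe only the state of the channel they select. Gai and Krishnamachari gave policies with logarithmic regret for both prioritized and fair access. Their fair policy needs all users to number the time slots identically. We determine the cost of dropping this assumption, and make two contributions. First, we prove that if the slot counters may differ by up to $D$, then under any policy some user falls $\Omega((Dn)^{1/3})$ below its fair share within $n$ slots. This holds even when $D=1$ and the channel statistics are known, whereas prioritized access remains logarithmic. Second, we give a learning policy that matches the bound in both $D$ and $n$, with no logarithmic loss, by recovering a common clock from the randomness of the channels. On noiseless channels the optimal order rises to $\sqrt{Dn}$. The lower bound rests on a new inequality for two parties who may read any amount of random data but rarely read the same entry.

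## I. Introduction

Secondary users in a cognitive radio network must find good channels while staying out of each other's way. When the channels differ in quality, fairness also requires them to take turns. This paper asks how much throughput is lost when users who cannot communicate disagree slightly about the time.

The usual framework is the multi-armed bandit, where a policy is judged by its *regret* against a genie that knows the mean rewards. A single player can achieve regret logarithmic in time [1], [2]. Liu and Zhao [3] and Anandkumar *et al.* [4] extended this to decentralized users.

Gai and Krishnamachari [5] gave a subroutine SL($K$) that learns the $K$-th best arm, and built two policies on it. In their prioritized policy DLP, user $m$ always targets rank $m$. In their fair policy DLF, it targets rank $((m+t)\bmod M)+1$ in slot $t$. Neither uses collision feedback, both have logarithmic regret, and DLF has the lower regret in their simulations. However, if the counter of user 1 is one slot ahead, DLF makes users 1 and 2 target the same arm forever.

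Later work on unsynchronized users lets collisions affect what users observe [6], [7]. Work that excludes such feedback assumes a common clock [8], [9]. Massey and Mathys [10] studied unknown offsets without feedback, but on a single channel with no state to sense. For fair access with bounded offsets on fixed channels, we know of no earlier lower bound above order $\ln n$. We also know of no policy better than taking long turns, which gives order $\sqrt n$.

We show that the right order is $(Dn)^{1/3}$. The clock assumption of [5] therefore cannot be removed by any policy, and without it fair access is exponentially more costly than prioritized access. We also determine the tradeoff between total regret and unfairness.

The closest techniques come from the distributed discrete logarithm problem [11], in which two parties with shifted views of a random string try to select the same position. Dinur, Keller and Klein [12] showed that the best error probability with $L$ queries is of order $L^{-2}$. Boyle *et al.* [13] obtained this up to logarithmic factors for binary strings. Those lower bounds charge for every query, so they do not settle our problem: our users make $n$ observations for free and pay only when they collide or use a poor channel. Our key tool is a bound that charges only for entries read by *both* parties. Our upper bound adapts the iterated random walk of [12] to bits of unknown bias.

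Section II gives the model. Section III proves the key inequality and Section IV derives the lower bound. Section V presents the synchronization subroutine, and Section VI the policies. Section VII concludes.

## II. Problem Formulation

There are $N$ channels (arms) and $M$ users, with $N\ge M\ge2$. The state of slot $t\in\mathbb Z$ is a row $X(t)=(X_1(t),\dots,X_N(t))\in[0,1]^N$. The rows are i.i.d. and have independent entries. For the analysis we order the means as $\theta_1>\dots>\theta_N>\theta_{N+1}:=0$, and put
$$\bar\theta=\frac1M\sum_{i\le M}\theta_i,\qquad \lambda=\theta_1-\bar\theta,\qquad \gamma=\theta_M-\theta_{M+1}.$$

Slot boundaries are aligned, but the counters are not. User $m$ is switched on in slot $1-s_m$, where the offset $s_m\in\{0,\dots,D\}$ is unknown and $D\ge1$. Its local time in slot $t$ is $\tau=t+s_m$.

In each slot a user plays an arm $i$ and observes $X_i(t)$. As in DLP and DLF, it uses no other feedback; in particular, it does not observe collisions. Its choice may depend on its index, its local time, its earlier observations and a private random seed. A user alone on arm $i$ earns $X_i(t)$. In a collision, either nobody earns the reward or only the user of smallest index does. All results hold for both collision models.

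Let $G_m(t;s)$ be the expected reward of user $m$ in slots $1,\dots,t$ under offsets $s$. We define the *total regret*, the *unfairness* and the *per-user regret* by
$$\begin{aligned}
\mathfrak R(n)&=\max_s\Big[M\bar\theta n-\sum_m G_m(n;s)\Big],\\
U(n)&=\max_{s,\;t\le n,\;m,m'}|G_m(t;s)-G_{m'}(t;s)|,\\
F(n)&=\max_{s,\;t\le n,\;m}\big[\bar\theta t-G_m(t;s)\big].
\end{aligned}$$
The maximum over $t$ expresses a guarantee that is uniform over time, as in [5]. With a common clock, DLF has $F(n)=O(\ln n)$. The shortfalls $\bar\theta t-G_m(t;s)$ have a nonnegative sum, so
$$\mathfrak R(n)\le MF(n),\qquad U(n)\le MF(n).\tag{1}$$

A slot is *bad* if the set of arms played is not $\{1,\dots,M\}$. Each bad slot costs at least $\gamma$ in expectation. Hence, for every $s$, the expected number of bad slots among $1,\dots,n$ is at most $\mathfrak R(n)/\gamma$.

## III. Agreement with Few Collisions

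An *observer* passes once, in order, through finitely many rows and then outputs a bit. In each row it reads a set of entries determined by its seed and its earlier readings. All seeds are jointly independent of $X$. A *pair* consists of two observers with independent seeds. The pair *collides* in slot $u$ if both read some entry of $X(u)$.

The next theorem says that two pairs cannot all agree on a random bit if their collisions are few and fall in different slots.

**Theorem 1.** *Let $(f,g)$ and $(f',g')$ be the outputs of two pairs, whose collision probabilities in slot $u$ are at most $c_u$ and $c'_u$. Suppose $\sum_u c_u\le B$, and let*
$$\varepsilon=\Pr\{f\ne g\},\quad\varepsilon'=\Pr\{f'\ne g'\},\quad\delta=\Pr\{f\ne f'\}.$$
*Then for every $\eta\in(0,1]$, with $\omega=(\varepsilon+\varepsilon')/(2\eta)$,*
$$\operatorname{Var}f\le\eta B+2\varepsilon+2\delta+\sum_u c_uc'_u+\sqrt\omega+\omega .$$

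*Proof.* Let $E_u$ denote averaging over row $u$, and put $\Delta_u=I-E_u$ and $\rho=\sqrt{1-\eta}$. Define the self-adjoint averaging operators
$$T=\prod_v(E_v+\rho\Delta_v),\qquad T_{>u}=\prod_{v>u}(E_v+\rho\Delta_v).$$
A bar denotes averaging over the seeds. Put $p=\mathbb Ef$ and $p'=\mathbb Ef'$. We bound
$$Z=\langle T\bar f-p,\;T\bar f'-p'\rangle=\langle T^2\bar f,\bar f'\rangle-pp'$$
from both sides, with inner products and norms in $L^2$.

*Lower bound on $Z$.* Mark each slot independently with probability $\eta$, and obtain $\tilde X$ from $X$ by resampling the marked rows. Then $\langle T^2\bar f,\bar g\rangle=\mathbb E[f(\tilde X)g(X)]$.

Compare this experiment with the one in which both observers read $X$. In a slot that is unmarked or has no collision, their readings have the same joint conditional law in both experiments, because distinct entries are independent. So the experiments can be coupled to agree until the first marked collision, which occurs with probability at most $\eta B$. Therefore
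$$\langle T^2\bar f,\bar g\rangle\ge\mathbb E[fg]-\eta B\ge p-\varepsilon-\eta B.$$
Since $0\le T^2\bar f\le1$, $\mathbb E|\bar f'-\bar g|\le\varepsilon+\delta$ and $p'\le p+\delta$, we obtain
$$Z\ge p(1-p)-\eta B-2\varepsilon-2\delta.\tag{2}$$

*Upper bound on $Z$.* Let $P_u$ average over the seeds and all rows before $u$. Let $\mathcal H_u$ be the space of functions of rows $u,u+1,\dots$ that are annihilated by $E_u$. These spaces are mutually orthogonal. Put $\phi_u=T_{>u}\Delta_uf$ and $\psi_u=T_{>u}\Delta_ug$. Telescoping gives
$$T\bar f-p=\sum_u(P_u-P_{u+1})Tf=\rho\sum_uP_u\phi_u .$$

Let $I_u$ indicate that the first pair collides in slot $u$. It depends only on the seeds and the earlier rows. Define
$$a_u=\rho P_u[I_u\phi_u],\qquad e_u=\rho P_u[(1-I_u)\phi_u].$$
Both lie in $\mathcal H_u$. Since $|\phi_u|\le1$, we have $|a_u|\le c_u$ pointwise.

Fix the seeds and all rows except $u$, with $I_u=0$. Then $\phi_u$ and $\psi_u$ are mean-zero functions of disjoint sets of entries of row $u$. Indeed, averaging over later rows does not change which entries of row $u$ are read. Thus $E_u[\phi_u\psi_u]=0$, and so $E_u\phi_u^2\le E_u(\phi_u-\psi_u)^2$. By Jensen's inequality,
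$$\|e_u\|^2\le\|T_{>u}\Delta_u(f-g)\|^2.$$

Now use the orthogonal decomposition [14, Ch. 8]
$$f-g=\sum_Aw_A,\qquad w_A=\prod_{v\in A}\Delta_v\prod_{v\notin A}E_v\,(f-g).$$
For $e=\sum_ue_u$ it gives
$$\|e\|^2\le\sum_A\|w_A\|^2\sum_{u\in A}\rho^{2|A\cap(u,\infty)|}\le\frac{\|f-g\|^2}{1-\rho^2}=\frac\varepsilon\eta .$$

We have shown that $T\bar f-p=a+e$, where $a=\sum_ua_u$. In the same way $T\bar f'-p'=a'+e'$. Both sums have norm at most $1/2$, being centered $[0,1]$-valued functions. By orthogonality of the spaces $\mathcal H_u$,
$$\begin{aligned}
Z&=\langle a,a'\rangle+\langle e,a'+e'\rangle+\langle a+e,e'\rangle-\langle e,e'\rangle\\
&\le\sum_uc_uc'_u+\frac{\|e\|+\|e'\|}2+\|e\|\|e'\|\le\sum_uc_uc'_u+\sqrt\omega+\omega .
\end{aligned}$$
Together with (2), this proves the theorem. ∎

**Remark.** The principle that two runs computing a nonconstant bit must read common entries appears in Benjamini, Schramm and Wilson [15]. Amplifying a small shift into a large one, as we do next, follows [12], [13]. What is new in Theorem 1 is that the number of entries read does not appear.

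## IV. A Lower Bound for Fair Access

Put $\alpha=(\lambda/(200M))^2$ and $\kappa=\alpha\gamma$. Policies in this section may know $n$, $D$ and the channel distributions.

**Theorem 2.** *For every policy and every $n\ge\max\{2,D^2\}$,*
$$\mathfrak R(n)\ge\kappa(Dn)^{1/3}\qquad\text{or}\qquad U(n)\,(\mathfrak R(n)+D)\ge\kappa Dn.$$
*In particular, $F(n)\ge(\kappa/M)(Dn)^{1/3}$.*

*Proof.* Write $L=(Dn)^{1/3}$, $B=\mathfrak R(n)/\gamma$ and $U=U(n)$. Note that $D\le L$ and $L^2\le n$. If both alternatives fail, then
$$B\le\alpha L,\qquad U(B+D)\le\alpha Dn.\tag{3}$$

Let $\operatorname{avg}_t$ denote the average over $1\le t\le\lfloor n/2\rfloor$, a range of at least $n/3$ slots. In a slot that is not bad, exactly one user plays arm 1. Since $B\le n/6$, there is a user $m$ whose probability $p_t$ of playing arm 1 in slot $t$, under zero offsets, satisfies
$$\operatorname{avg}_tp_t\ge\frac1{2M}.\tag{4}$$

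The actions of a user do not depend on those of the others. We can therefore make the following definitions for every $h\ge0$, on the same rows and seeds:

- $f_t^h$ indicates that user $m$, switched on in slot $1-h$, plays arm 1 in slot $t$.
- $g_t^h$ indicates that no other user plays arm 1 in slot $t$, when they are all switched on in slot $1-h$.

By stationarity, $(f_t^h,f_t^{h+d},g_t^h)$ has the law of $(f_{t+h}^0,f_{t+h}^d,g_{t+h}^0)$. In particular, $\mathbb Ef_t^h=p_{t+h}$.

Give user $m$ offset $d\in\{0,\dots,D\}$ and the others offset 0. Slot $t$ is then bad whenever $f_t^d\ne g_t^0$, so
$$\sum_{t=1}^{n}\Pr\{f_t^d\ne g_t^0\}\le B.\tag{5}$$
Applying (5) for $0$ and for $d$ gives $\operatorname{avg}_t\Pr\{f_t^h\ne f_t^{h+d}\}\le6B/n$ for $h\le\lceil n/2\rceil$. Chaining shifts of size at most $D$ yields
$$\operatorname{avg}_t\Pr\{f_t^0\ne f_t^h\}\le\frac{6B}n\Big\lceil\frac hD\Big\rceil,\qquad 0\le h\le\lceil n/2\rceil.\tag{6}$$

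*Step 1: low regret makes the schedule nearly deterministic.* For $1\le u\le n$, let $c_u$ be the probability that user $m$ collides in slot $u$ under zero offsets. Put $c_u=0$ for other $u$. Then $\sum_uc_u\le B$.

Let $\eta=1/L$ and $H=\lceil\alpha L^2\rceil\le\lceil n/2\rceil$. Treat the users other than $m$ as one observer, and apply Theorem 1 to $(f_t^0,g_t^0)$ and $(f_t^h,g_t^h)$, with $c'_u=c_{u+h}$. Average over $t$ and over $1\le h\le H$. By (3), (5) and (6):

- $\eta B\le\alpha$.
- The averages of $\varepsilon$ and $\varepsilon'$ are at most $3B/n\le3\alpha$.
- The average of $\omega$ is at most $3BL/n\le3\alpha$.
- The average of $\delta$ is at most $(6B/n)(\alpha L^2/D+1)\le12\alpha$.
- The average of $\sum_uc_uc_{u+h}$ is at most $B^2/H\le\alpha$.

By concavity of the square root,
$$\operatorname{avg}_tp_t(1-p_t)\le35\alpha+\sqrt{3\alpha}\le37\sqrt\alpha.\tag{7}$$

*Step 2: fairness makes the schedule random.* Let $W=\lfloor2(2U+B)/\lambda\rfloor+1$. Since $U,B\le\alpha n$, we have $W\le\lceil n/2\rceil$. Put $\tilde p_t=W^{-1}\sum_{h=1}^Wp_{t+h}$.

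Under zero offsets, the expected reward of user $m$ in slots $t+1,\dots,t+W$ is at least $\theta_1W\tilde p_t-B$. It is also at most $\bar\theta W+2U$, because $G_m$ is within $U$ of the users' average at both ends of the window. Hence $\theta_1\tilde p_t\le\bar\theta+\lambda/2$, which gives $1-\tilde p_t\ge\lambda/2$.

By (6), together with $UB\le\alpha Dn$ and $B^2\le\alpha^2Dn$,
$$\operatorname{avg}_t|p_t-\tilde p_t|\le\frac{6B}n\Big(\frac{2(2U+B)}{\lambda D}+1\Big)\le\frac{42\alpha}\lambda .$$
Since $p_t(1-p_t)\ge p_t(1-\tilde p_t)-|p_t-\tilde p_t|$, (4) gives
$$\operatorname{avg}_tp_t(1-p_t)\ge\frac\lambda{4M}-\frac{42\alpha}\lambda\ge49\sqrt\alpha .\tag{8}$$
This contradicts (7), so one of the alternatives holds.

Finally, suppose $MF(n)<\kappa L$. Then (1) gives $\mathfrak R(n)<\kappa L$ and
$$U(\mathfrak R(n)+D)<\kappa(1+\kappa)L^2\le\kappa L^3,$$
where we used $L\ge2^{1/3}$. Both alternatives would then fail. ∎

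The bound becomes stronger when the users have no common noise to observe.

**Corollary 1.** *Suppose that the channels are constant in time, or that each user observes its own independent copy of $X$, as in [9]. Then $F(n)\ge(\kappa/M)\sqrt{Dn}$ for every policy and every $n\ge\max\{2,D^2\}$.*

*Proof.* Otherwise (1) and $D\le n/2$ give $B\le\alpha\sqrt{Dn}$ and $U(B+D)\le\alpha Dn$. These bounds suffice for (4)–(6) and for Step 2, so (8) holds. Now $f_t^0$ and $g_t^0$ are independent, so $p_t(1-p_t)\le\Pr\{f_t^0\ne g_t^0\}$. By (5), the left side of (8) is at most $3B/n\le3\alpha$, a contradiction. ∎

## V. Selection of a Common Time Slot

For the upper bound, the users designate one channel in advance. Let $Y(t)=1$ if its state in slot $t$ is positive, and $Y(t)=0$ otherwise. We assume only that $\beta=\Pr\{Y(t)=1\}$ lies in $(0,1)$; its value is unknown. Any nondegenerate Bernoulli channel qualifies. From here on, $C$ denotes constants that depend only on $\beta$, $M$, $N$ and the means.

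For an integer $b\ge4$, define $\zeta$ on five-bit words as follows. A word whose only 1 is in position $j\in\{1,\dots,5\}$ has $\zeta=j-3$. Further,
$$\zeta(11000)=b,\quad\zeta(00011)=-b,\quad\zeta(10100)=b^2,\quad\zeta(00101)=-b^2,$$
and $\zeta=0$ on all other words. The law of $\zeta$ is symmetric for every $\beta$.

**Algorithm 1: WALK$(x,b,k)$**

1. Set the counter $a=0$.
2. While $a<k$:
   - Sense $w=(Y(x),\dots,Y(x+4))$.
   - Set $x=x+b^3+\zeta(w)$.
   - If $w=01100$, set $a=a+1$. If $w=00110$, set $a=0$.
3. Return $x$.

This is a kangaroo walk [16]. Iterating such walks at growing scales while tracking the expected distance between them is due to [12]. The jump rule and the counter above let each jump use only five biased bits.

Put $\ell=b^3$, $q=\beta^2(1-\beta)^3$ and $\nu=\min\{\beta,1-\beta\}^5$. Every jump lies in $[3\ell/4,5\ell/4]$, so a single walk reads i.i.d. words. Each jump raises $2^a$ by exactly $q$ in conditional expectation. By optional stopping, from any counter value,
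$$\mathbb E[\text{number of remaining jumps}]\le2^k/q.\tag{9}$$

**Lemma 1.** *Let $2\le k\le\ell$. Run WALK on the same bits from $x$ and from $y=x+d$, where $d\ge1$. For a constant $C_1\ge1$ depending only on $\beta$, the outputs satisfy*
$$\Pr\{x^*\ne y^*\}\le\frac{C_1(d+\ell^2)}{\ell\,2^k},\qquad\mathbb E|y^*-x^*|\le d+C_1\ell^2.$$

*Proof.* Continue both walks forever, and expose them in rounds. If their positions differ by at least 5, only the rear walk jumps. Otherwise both jump. At the start of each round, no bit at or after the rear position has been exposed.

Let $z$ be the difference of the positions. Let $\sigma$ be the first round after which both the positions and the counters agree. We first show that, from any positions and counters,
$$\mathbb E\sigma\le C(|z|/\ell+\ell).\tag{10}$$

While $|z|>5\ell/4$, each round lowers $|z|$ by at least $3\ell/4$. Once $|z|\le5\ell/4$, this remains true. As long as $|z|\ge5$, the symmetry of $\zeta$ makes $z\bmod\ell$ a random walk on $\mathbb Z_\ell$ with step $\zeta$.

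Put $\chi_r=\mathbb E\cos(2\pi r\zeta/\ell)$. The expected time for that random walk to hit 0 from $z$ is
$$\sum_{r=1}^{\ell-1}\frac{1-\cos(2\pi rz/\ell)}{1-\chi_r},\tag{11}$$
as substitution in the first-step equations shows.

Let $\xi_r=(r/b,r/b^2,r/b^3)$, viewed in $(\mathbb R/\mathbb Z)^3$ with the maximum norm. Each of the steps $1,b,b^2$ has probability at least $\nu$, so $1-\chi_r\ge8\nu\|\xi_r\|^2$. Considering the largest power of $b$ dividing $r$ shows that $\|\xi_r\|\ge1/b$ for $r\not\equiv0$. Since $r\mapsto\xi_r$ is additive, the points are $1/b$-separated. At most $(4i+1)^3$ of them therefore have norm in $[i/b,2i/b)$. Summing over powers of two $i\le b$ bounds (11) by $Cb^3=C\ell$.

Thus, starting from $|z|\le5\ell/4$, we reach $|z|<5$ or $|z|=\ell$ within $C\ell$ expected rounds. In either case the next round makes $z=0$ with probability at least $\nu^2$:

- If $|z|<5$, it suffices that the only 1 in the two words is the first bit of the front word. Both walks then land $\ell-2$ slots after that bit.
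- If $|z|=\ell$, it suffices that the rear walk reads $00000$.

Repeating these attempts merges the positions in $C\ell$ expected rounds. The next word $00110$ then merges the counters. This proves (10).

Let $\sigma'$ be the first round after which a counter equals $k$. The outputs can differ only if $\sigma'<\sigma$. With counters $a_1,a_2$, the quantity $2^{a_1}+2^{a_2}$ grows by at most $2q$ per round in conditional expectation. Optional stopping and (10) give, from any state with both counters below $k$,
$$\Pr\{\sigma'<\sigma\}\le2^{-k}\big(2^{a_1}+2^{a_2}+C(|z|/\ell+\ell)\big).\tag{12}$$
This proves the first claim.

For the second claim, the two displacements have the same law, so $\mathbb E(y^*-x^*)=d$. Hence
$$\mathbb E|y^*-x^*|=d+2\,\mathbb E(x^*-y^*)_+.$$
Let $\sigma_0\ge0$ be the number of rounds until the first walk is beyond $y-5$. Only that walk has moved by then, and $|z|\le5\ell/4$. If $\sigma'\le\sigma_0$, then $x^*<y+2\ell\le y^*$. So $x^*>y^*$ requires $\sigma_0<\sigma'<\sigma$.

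The words $01100$ and $00110$ are equally likely and produce the same jump. Given the sequence of words with these two identified, which determines $\sigma_0$, their occurrences are independent fair coin flips. At round $\sigma_0$ we therefore have $\Pr\{a_1\ge i\}\le2^{-i}$, and so $\mathbb E[2^{a_1};a_1<k]\le k\le\ell$. Applying (12) from round $\sigma_0$ gives
$$\Pr\{\sigma_0<\sigma'<\sigma\}\le C\ell\,2^{-k}.$$
On this event $|z|\le5\ell/4$ at round $\sigma'$. By (9), the conditional mean of $|x^*-y^*|$ is then at most $C\ell2^k$. Multiplying the two bounds gives $\mathbb E(x^*-y^*)_+\le C\ell^2$. ∎

The coefficient of $d$ in the second bound is exactly 1. This lets us chain many scales while losing only a constant factor.

**Algorithm 2: SYNC$(t_0,J,S)$**

1. Set $z=0$.
2. For $j=2,\dots,J$:
   - Set $o=t_0+(j-2)S$ and $k_j=3j+\min\{j,J-j\}$.
   - Set $z=\mathrm{WALK}(o+z,2^j,k_j)-o$. If the walk ever passes $o+S/2$, stop at once and return $t_0$.
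3. Return $t_0+z$.

**Theorem 3.** *Let $J\ge2$ and $S\ge2D+10$. Suppose two users start SYNC at most $D$ slots apart. Each finishes within $JS$ slots and senses at most $C8^J$ slots in expectation. They return different physical slots with probability at most*
$$\frac{CD}{64^J}+4J\exp\Big(-\frac S{CJ\,64^J}\Big).$$

*Proof.* Let $t$ be the earlier starting slot. In stage $j$, both users sense only within $[t+(j-2)S,\;t+(j-1)S)$. These intervals are disjoint. Translate each of them to start at $t$, and extend its bits by independent ones.

This defines an ideal process, in which stage $j$ maps positions $x_{j-1},y_{j-1}$ to $x_j,y_j$ using its own infinite sequence. Here $x_1,y_1$ are the starting slots. The users return $x_J$ and $y_J$ unless one of the total displacements exceeds $S/2$.

Put $\ell_j=8^j$ and $w_j=2^{\min\{j,J-j\}}$. Then $2^{k_j}=\ell_jw_j$, $2\le k_j\le\ell_j$, and $\sum_j1/w_j\le3$. Define
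$$v_j=\mathbb E|x_{j-1}-y_{j-1}|+C_1\ell_j^2\Pr\{x_{j-1}\ne y_{j-1}\}.$$
Equal positions stay equal, so Lemma 1 gives
$$\mathbb E|x_j-y_j|\le v_j,\qquad\Pr\{x_j\ne y_j\}\le\frac{C_1v_j}{\ell_j^2w_j}.$$
Hence $v_{j+1}\le(1+64C_1^2/w_j)v_j$. Since $v_2\le CD$, we get $v_J\le CD$ and $\Pr\{x_J\ne y_J\}\le CD/64^J$.

By (9), the expected number of sensed slots is at most $(5/q)\sum_j8^j2^{J-j}\le C8^J$.

By (9) and Markov's inequality, each further block of $\lceil2^{k_j+1}/q\rceil$ jumps ends stage $j$ with conditional probability at least $1/2$. Since $\ell_j2^{k_j}\le64^J$, the displacement in that stage exceeds $S/(2J)$ with probability at most $2\exp(-S/(CJ64^J))$. A union bound over the stages and the two users completes the proof. ∎

## VI. Distributed Learning with Clock Offsets

We learn the ranking with SL($K$) from [5]. Each arm is first played once. At local time $\tau$, an arm with $n_i$ observations and sample mean $\hat\theta_i$ has radius $r_i=\sqrt{2\ln\tau/n_i}$. Among the $K$ arms with largest $\hat\theta_i+r_i$, SL($K$) plays the one with smallest $\hat\theta_i-r_i$. The following is the argument of [5], in the form we need.

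**Lemma 2.** *Suppose a user chooses $K$ in each slot from its past observations, and possibly uses some slots for other plays. In its first $n$ slots, the expected number of calls to SL($K$) that do not play arm $K$ is at most $C\ln(n+1)$.*

*Proof.* By Hoeffding's inequality, all arms satisfy $|\hat\theta_i-\theta_i|\le r_i$ at time $\tau$, except with probability at most $2N\tau^{-3}$. Suppose that they do, and that arm $i\ne K$ is played.

If $i>K$, some arm $j\le K$ is outside the selected set, so $\theta_i+2r_i\ge\theta_K$. If $i<K$, the selected set contains an arm $j\ge K$, so $\theta_i-2r_i\le\theta_K$. In both cases $n_i\le8\ln n/\min_{j\ne i}(\theta_i-\theta_j)^2$. Each such play increases $n_i$, and the bound follows. ∎

In particular, DLP has $\mathfrak R(n)\le C\ln(n+D)$. Prioritized access thus stays logarithmic under clock offsets.

A naive fair policy takes long turns. For a block length $P$, let DLF-Block use the rank $K=((m+\lfloor\tau/P\rfloor)\bmod M)+1$. The users' block numbers differ from $\lfloor t/P\rfloor$ in at most $D$ slots per block. An exact rotation keeps each user within $MP$ of its fair share. Lemma 2 therefore gives, for $n\ge\max\{2,D\}$,
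$$\mathfrak R(n)\le CQ,\qquad F(n),\,U(n)\le2MP+CQ,\qquad Q=\frac{Dn}P+D+\ln n.\tag{13}$$
Taking $P=\lceil\sqrt{Dn}\rceil$ shows that Corollary 1 is tight.

To do better, we synchronize repeatedly with increasing reliability. Epoch $e$ consists of the local times $2^e\le\tau<2^{e+1}$. Let $e_0$ be the least $e$ with $2^e\ge2^{18}ND^3$. For $e\ge e_0$, put
$$J_e=\big\lfloor\tfrac13\log_8(D2^e)\big\rfloor,\qquad S_e=\lfloor2^e/J_e\rfloor .$$
Then $2\le J_e\le e$ and $S_e\ge2D+10$.

**Algorithm 3: DLF-Sync, running at user $m$**

1. Play each arm once, and set the origin $r=0$.
2. During each epoch $e\ge e_0$, run SYNC$(2^e,J_e,S_e)$. Play the designated channel in the slots that it senses.
3. In all other slots, play SL($K$) with $K=((m+\tau-r)\bmod M)+1$.
4. At the end of each epoch $e\ge e_0$, replace $r$ by the slot that SYNC returned.

The policy is deterministic and stores $O(N)$ numbers. It needs neither the horizon nor the channel statistics.

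**Theorem 4.** *Under DLF-Sync, for all $n\ge1$ and $D\ge1$,*
$$F(n)\le C\big((Dn)^{1/3}+D^3\big).$$
*By (1), bounds of the same order hold for $\mathfrak R(n)$ and $U(n)$.*

*Proof.* Fix the offsets. Let $t_e$ be the physical slot that user 1 takes as its origin in epoch $e$. Call a slot $t\in[2^e,2^{e+1})$ *regular* if every user $m$ plays arm $((m+t-t_e)\bmod M)+1$.

Over any initial part of this interval, the exact rotation gives each user its fair share to within $M$. So each user's shortfall up to time $n$ is at most $M(1+\log_2n)$ plus the expected number of irregular slots.

The epochs $e\le e_0$ contain at most $CD^3$ slots. Errors of SL contribute at most $C\ln(n+D)$ in total, by Lemma 2. For $e>e_0$, any other irregular slot in $[2^e,2^{e+1})$ has one of three causes.

1. Some user has already entered its next epoch. This affects at most $D\le(D2^e)^{1/3}$ slots.
2. Some user is sensing for the run of SYNC in epoch $e$. By Theorem 3, this affects at most $C8^{J_e}\le C(D2^e)^{1/3}$ slots in expectation.
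3. The origins computed in epoch $e-1$ differ. This affects at most $2^e$ slots.

For the third cause, note that
$$(D2^{e-1})^{2/3}/64\le64^{J_{e-1}}\le2^{8e/9}.$$
By Theorem 3 and a union bound over users, its expected contribution is at most
$$C(D2^e)^{1/3}+Ce\,2^e\exp\big(-2^{e/9}/(Ce^2)\big).$$
The last term has a bounded sum over the epochs. Summing the other terms over $e\le\log_2n$ gives $C(Dn)^{1/3}$. ∎

Theorems 2 and 4 show that the optimal per-user regret is $\Theta((Dn)^{1/3})$ for $n\ge\max\{2,D^8\}$. We can also say how much is gained by relaxing fairness.

**Corollary 2.** *Fix $D$, let $n$ be sufficiently large, and let $C(Dn)^{1/3}\le u\le n/\ln n$ for a sufficiently large constant $C$. The least total regret among policies with $U(n)\le u$ is*
$$\Theta\big(\min\{(Dn)^{1/3},\;Dn/u\}\big),$$
*with constants independent of $D$, $n$ and $u$.*

*Proof.* Theorem 2 gives $\mathfrak R(n)\ge\min\{\kappa(Dn)^{1/3},\,\kappa Dn/u-D\}$. The term $D$ is negligible because $n/u\ge\ln n$.

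If $u\le(Dn)^{2/3}$, DLF-Sync attains the bound. Otherwise use DLF-Block with $P=\lfloor u/(4M)\rfloor$. By (13), it has $\mathfrak R(n)\le CDn/u$ and $U(n)\le u/2+CDn/u\le u$ for large $n$. ∎

Thus tolerating unfairness as large as $(Dn)^{2/3}$ does not improve the order of the total regret.

## VII. Conclusion

Logarithmic regret for fair access without collision feedback depends on an exactly shared slot counter. An uncertainty of $D$ slots raises the optimal per-user regret to order $(Dn)^{1/3}$ when the users sense a common random channel, and to order $\sqrt{Dn}$ when they observe no common noise. Prioritized access remains logarithmic in both cases.

Our bounds are tight in $n$ and $D$ over the stated range. The constants in the upper bound are large, and we have not determined the best dependence on $M$, $N$ or the channel statistics. Counters that drift over time also remain to be studied.
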